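# When a Closed-Form Last Layer Turns Gradient Descent into Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form last layer training alternates an exact regularized solve for the last layer with a gradient step on the backbone. It has no momentum, yet we show that it can remember every gradient it has seen. Suppose that the backbone ends in a linear layer with Gaussian initialization, or is in the neural tangent kernel (NTK) regime. Suppose also that the regularization and the learning rate, both constant, exceed polynomial thresholds relative to the initialization scale. Then, with high probability, each step writes its gradient into an unused direction of feature space, and each solve approximately minimizes the loss over the span of all past gradients. This holds for smooth convex losses and for up to $d/o$ steps, with $d$ features and $o$ outputs, while the iterates stay bounded and the gradients non-degenerate. For the squared loss, the limiting algorithm is conjugate gradients. For scalar outputs and coercive losses in the NTK regime, no condition on the trajectory is needed, and $T\le d$ steps give excess loss $O(T^{-3})$ against predictors of bounded kernel norm. On the linearized model, the worst-case error is $\Omega(T^{-1})$ for constant-step gradient descent and $\Omega(T^{-2})$ for any predetermined momentum schedule. We also prove a $T^{-3}$ rate for mini-batch least squares, under moment conditions and with batches of size of order $T^5$.

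## 1 Introduction

Galashov et al. [1] train a network by repeating two operations. They solve for the last layer with a ridge or proximal penalty, and they take one gradient step on the backbone. They find that this is faster than SGD and tolerates larger learning rates. Their theory shows that the unregularized gradient flow converges in the NTK regime, and that one solve gains more than one gradient step. It leaves open what the method does over many discrete steps, and how large the total gain can be.

One might expect a better conditioned form of gradient descent. We show that large steps produce a different algorithm. The features become a memory of past gradients, and the last layer solve searches that memory exactly. The method itself is not modified.

The results are the following.

1. **The trajectory.** For a backbone that ends in a linear layer, we identify a range of constant hyperparameters in which the method approximately minimizes over the span of all past gradients. This covers ridge and proximal penalties and smooth convex losses. It lasts for $d/o$ steps, provided that the iterates stay bounded and the gradients non-degenerate. For the squared loss the limit is block conjugate gradients (Sections 3 and 4.1).
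2. **The gain.** For scalar outputs and coercive losses in the NTK regime, $T\le d$ steps give error $O(T^{-3})$. A solve on $T$ fixed features, or $T$ gradient steps on the linearized model, each guarantees only order $T^{-1}$ (Section 4.2).
3. **Finite networks.** For smooth networks with scalar output and all layers trained, we prove an $O(T^{-2})$ bound against any fixed readout of the moving hidden layer. It assumes bounded iterates (Section 4.3).
4. **Mini-batches.** For least squares on a fixed hidden layer, the stochastic proximal algorithm of [1] has excess risk $O(T^{-3})$ within $T\le d$ steps, given moment conditions and large batches (Section 4.4).

Our thresholds are polynomials of high degree and are far from practical values. We do not claim that the experiments of [1] lie in this range.

### 1.1 Related Work

**Variable projection.** Eliminating linear parameters goes back to Golub and Pereyra [2], and Ruhe and Wedin [3] analyzed its local rates. For networks, Dus [4] describes the critical points of the reduced loss on the Grassmannian. Marion and Berthier [5] and Barboni et al. [6] prove convergence of two-timescale flows in specific shallow models. The effect studied here comes from large discrete steps, which these analyses do not cover. Chowdhary et al. [7] combine variable projection with an explicit boosting loop. In our setting there is no such loop.

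**Subspace methods.** Minimizing over the span of past gradients is the greedy first-order method of Drori and Taylor [8]. On quadratics it is conjugate gradients (CG) [9, 10]. Deriving acceleration from orthogonality relations is an idea of Nemirovski and Yudin [11], and determinants appear in Kaporin's superlinear bounds for CG [12]. Our Lemma B.1 combines these two ideas. Rates beyond $T^{-2}$ under spectral decay are known for quadratics [13, 14], and we do not claim the exponents as new. What is new is that the iteration of [1] carries out such a subspace method.

**Acceleration without momentum.** Arora et al. [15] interpret depth as a momentum-like preconditioner. Altschuler and Parrilo [16] obtain partial acceleration from designed step size schedules. Our learning rate is constant, and our main theorem puts no upper bound on it.

**Large steps and Gaussian conditioning.** Ba et al. [17] show that one large step adds a rank-one spike to the weights. Here the solve makes successive spikes nearly orthogonal. Our proof adapts the conditioning technique of Bolthausen [18]. That technique does not apply directly, because each solve depends on the whole random matrix.

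## 2 Background

**Model.** We consider networks with $d$ features and $o$ outputs,
$$f(x)=W^\top\phi(x),\qquad \phi(x)=U^\top h(x),\qquad U\in\mathbb R^{p\times d},\quad W\in\mathbb R^{d\times o}.\tag{1}$$
Here $W$ is the last layer, transposed relative to [1], and $h(x)\in\mathbb R^p$ is computed by the rest of the backbone. Predictions depend on $(U,W)$ only through the *readout* $M=UW$. We write $F_t(M)$ for the average of $\ell(M^\top h(x),y)$ over the batch at step $t$, with the current $h$.

**Closed-form last layer training.** Starting from $U_0$ and $W_{-1}=0$, the method iterates
$$\begin{aligned}W_t&=\arg\min_W\ F_t(U_tW)+\tfrac\lambda2\|W-\rho W_{t-1}\|^2,\\ M_t&=U_tW_t,\qquad G_t=-\nabla F_t(M_t),\qquad U_{t+1}=U_t+\alpha\,G_tW_t^\top.\end{aligned}\tag{2}$$
The case $\rho=0$ is the ridge method of [1]. The case $\rho=1$ is their proximal Algorithm 1, with zero initialization and no bias. All our results hold for both. For non-quadratic losses we assume that the convex problem for $W_t$ is solved exactly.

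**The NTK regime.** In the infinite width limit used in [1], the features on $n$ training points form a matrix $\Phi\in\mathbb R^{d\times n}$. Its rows are initially independent $\mathcal N(0,C)$ vectors, and a gradient step is $\Phi\leftarrow\Phi-\alpha(\nabla_\Phi\mathcal L)K$. Here $K$ is the NTK matrix and $C\preceq K$ [19]. We take this recursion, with $C\succ0$, as the definition of the regime. Setting $U=K^{-1/2}\Phi^\top$, and letting $h(x_i)$ be the $i$th column of $K^{1/2}$, gives (2) with $p=n$.

**Notation.** Matrix norms and inner products are Frobenius, and $s_{\min}(X)=\min_{\|a\|=1}\|Xa\|$. Let
$$\mathbf G_t=[G_0,\dots,G_{t-1}],\qquad \mathbf W_t=[W_0,\dots,W_{t-1}].$$
Their column spans are $\mathcal S_t$ and $\mathcal C_t$, with orthogonal projections $P_t$ and $\Pi_t$. We write $P_t^\perp=I-P_t$ and $\Pi_t^\perp=I-\Pi_t$.

**Minimizing over past gradients.** For convex $F_t$, the readout $M_t$ minimizes $F_t$ among matrices with columns in $\mathcal S_t$ exactly when
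$$P_t^\perp M_t=0\qquad\text{and}\qquad P_tG_t=0.\tag{3}$$

## 3 Storing Gradients with a Closed-Form Last Layer

The mechanism is visible in three identities, which hold for all hyperparameters.

**Proposition 3.1.** *The iterates of (2) satisfy*
$$M_t=U_0W_t+\alpha\,\mathbf G_t\mathbf W_t^\top W_t,\tag{4}$$
$$\lambda(W_t-\rho W_{t-1})=U_0^\top G_t+\alpha\,\mathbf W_t\mathbf G_t^\top G_t,\tag{5}$$
$$\lambda\,\Pi_t^\perp W_t=\Pi_t^\perp U_0^\top G_t.\tag{6}$$

*Proof.* Summing the updates gives $U_t=U_0+\alpha\mathbf G_t\mathbf W_t^\top$, hence (4). The optimality condition for $W_t$ is $\lambda(W_t-\rho W_{t-1})=U_t^\top G_t$, which is (5). Applying $\Pi_t^\perp$ gives (6). ∎

Informally, the left sides of (4) and (5) do not grow with $\alpha$. When $\alpha$ is large, (4) therefore forces $W_t$ to be nearly orthogonal to all earlier last layers. The update $\alpha G_tW_t^\top$ then writes $G_t$ into a new direction of feature space and leaves the earlier directions intact. Its size does no harm, because the next solve rescales the new feature.

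In the same way, (5) forces the second condition in (3). If $\lambda$ is large then $W_t$ is small, and (4) gives the first.

This heuristic needs $\mathbf W_t$ to be well conditioned. By (6), the unused part of $U_0$ must correlate with each new gradient. That would be easy to show if $G_t$ were independent of $U_0$, but every solve involves all of $U_0$. Handling this dependence is the main step of the proof.

## 4 Theoretical Analyses

We fix a horizon $T$ and one number $Q\ge10$ that bounds all problem parameters.

- **(A1) Sizes.** $oT\le d\le Q$ and $p\le Q$.
- **(A2) Initialization.** $U_0=\sigma_0AZ$, where $Z\in\mathbb R^{p\times d}$ has independent standard Gaussian entries and $A\in\mathbb R^{p\times p}$ is fixed, with singular values in $[1/Q,1]$.
- **(A3) Losses.** Each $F_t$ is convex and non-negative, has a $Q$-Lipschitz gradient, and satisfies $F_t(0)\le Q$. It may depend measurably on $M_0,\dots,M_{t-1}$ and on randomness independent of $Z$.
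- **(A4) Hyperparameters.** $\lambda\ge Q^{30}\sigma_0^2$ and $\alpha\ge Q^{30}\lambda^2/\sigma_0^2$.

At a fixed initialization scale $\sigma_0$, (A4) asks for a large $\lambda$ and a larger $\alpha$. It can also be met at *any* given learning rate by making $\sigma_0$ small, since it reads
$$Q^{30}\sigma_0^2\le\lambda\le Q^{-15}\sqrt\alpha\,\sigma_0 .$$

### 4.1 Analysis of the Trajectory

Call step $t$ *regular* if $\|M_t\|\le Q$ and $s_{\min}(G_t)\ge Q^{-3}$.

**Theorem 4.1.** *Assume (A1)–(A4), and let $\varepsilon=Q^3\sigma_0/\sqrt\lambda\le Q^{-12}$. With probability at least $1-1/Q$, the following holds for every $t\le T$ such that all steps before $t$ are regular:*
$$\|P_t^\perp M_t\|\le\varepsilon,\qquad \|P_tG_t\|\le\varepsilon.\tag{7}$$
*For these $t$ we also have $F_t(M_t)\le F_t(0)+1$ and $\|G_t\|\le2Q$.*

The proof is in Appendix A. The theorem says that (3) holds up to an error that does not grow along the trajectory.

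For $o=1$, the condition on $s_{\min}(G_t)$ fails only when the gradient is tiny. For $o>1$, it fails when the gradient is tiny along one combination of outputs. This is the usual breakdown of block CG.

**Corollary 4.2.** *Let every $F_t$ equal $F(M)=\frac12\langle M-M_\star,H(M-M_\star)\rangle$ with $H\succ0$. Let $U_0=\sigma_0AZ$ with $A$ fixed and invertible. Let $\mathcal K_t$ be the span of the columns of $HM_\star,\dots,H^tM_\star$, and assume that $\dim\mathcal K_T=oT\le d$. Suppose that*
$$\lambda/\sigma_0^2\to\infty\qquad\text{and}\qquad\alpha\sigma_0^2/\lambda^2\to\infty .$$
*Then, for each $t\le T$, $M_t$ converges in probability to the block CG iterate $M_t^{\rm CG}$, the minimizer of $F$ over matrices with columns in $\mathcal K_t$.*

*Proof.* The columns of $G_t^{\rm CG}=H(M_\star-M_t^{\rm CG})$ lie in $\mathcal K_{t+1}\cap\mathcal K_t^\perp$. If $G^{\rm CG}_ta=0$ with $t<T$, then $HM_\star a\in H\mathcal K_t$, and the dimension assumption gives $a=0$. So these matrices have full column rank, and the first $t$ of them span $\mathcal K_t$.

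Fix $Q$ so large that (A1)–(A3) hold, $s_{\min}(G_t^{\rm CG})\ge2Q^{-3}$ for $t<T$, and $\{F\le F(0)+1\}$ lies in the ball of radius $Q$. Eventually (A4) holds, and $\varepsilon\to0$. We argue by induction, with convergence uniform on the event of Theorem 4.1. If $G_s\to G_s^{\rm CG}$ for all $s<t$, these steps are eventually regular and $P_t$ tends to the projection on $\mathcal K_t$. The readout $M_t$ is bounded, and by (7) its only limit point is $M_t^{\rm CG}$. Hence $G_t\to G_t^{\rm CG}$. Finally, $Q$ can be taken arbitrarily large. ∎

Every method that starts at $M=0$ and moves in the span of its past gradients of $F$ has columns in $\mathcal K_t$ after $t$ steps. The limiting loss is thus no larger than that of any such method, even one with step sizes and momentum tuned to the data.

If $H$ has distinct eigenvalues and $oT\le p$, then $\dim\mathcal K_T=oT$ for almost every $M_\star$. Indeed, this is the non-vanishing of a polynomial. By the Vandermonde determinant, it holds when the columns of $M_\star$ are sums over disjoint sets of $T$ eigenvectors.

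### 4.2 Analysis of Multi-Step Performance

Let $\Lambda_k(H)$ be the geometric mean of the $k$ largest eigenvalues of $H\succ0$. Note that $\Lambda_k(H)\le\operatorname{tr}(H)/k$.

**Theorem 4.3.** *On the event of Theorem 4.1, suppose that all steps before $T$ are regular and that $\|M_T\|\le Q$. Suppose also that, for some $H\succeq I/Q$, all $t<T$ and all $X$,*
$$F_{t+1}(M_t+X)\le F_t(M_t)-\langle G_t,X\rangle+\tfrac12\langle X,HX\rangle.\tag{8}$$
*Then, for all $\bar M$ with $\|\bar M\|\le Q$ and all $1\le k\le T$,*
$$F_T(M_T)\le\max_{T-k\le t<T}F_t(\bar M)+\frac{2\Lambda_k(H)\|\bar M\|^2}{k^2}+\frac1Q.\tag{9}$$

The proof is in Appendix B. For a fixed loss, (8) holds whenever $H$ bounds the Hessian.

For scalar outputs we stop when the gradient is tiny, at the time
$$\tau=\min\big(\{t:\|G_t\|<Q^{-3}\}\cup\{T\}\big).$$
For predictions $g\in\mathbb R^n$, write $\mathcal L(g)=\frac1n\sum_i\ell(g_i,y_i)$ and $\|g\|_K^2=g^\top K^{-1}g$.

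**Corollary 4.4.** *Consider full-batch training in the NTK regime, with $o=1$, $\operatorname{tr}K\le n$ and $T\le\min(d,n)$. Let each $\ell(\cdot,y)\ge0$ be convex and coercive, with a 1-Lipschitz derivative. Let $r=\max\{\|g\|_K:\mathcal L(g)\le\mathcal L(0)+1\}$, and take*
$$Q\ge\max\{10,\,n,\,d,\,r,\,\mathcal L(0),\,n/\lambda_{\min}(C)\},\qquad\lambda\ge Q^{30},\qquad\alpha\ge Q^{30}\lambda^2.$$
*With probability at least $1-1/Q$, the predictions $f_\tau$ satisfy, for all $g$ with $\|g\|_K\le Q$,*
$$\mathcal L(f_\tau)-\mathcal L(g)\ \le\ \frac{2\Lambda_T(K/n)\|g\|_K^2}{T^2}+\frac1Q\ \le\ \frac{2\|g\|_K^2}{T^3}+\frac1Q.$$

*Proof.* The assumptions hold with $F(M)=\mathcal L(K^{1/2}M)$, $\sigma_0=1$, $A=K^{-1/2}C^{1/2}$ and $H=K/n$. Let $\bar M=K^{-1/2}g$. By induction, Theorem 4.1 gives $\|M_t\|\le r$ for all $t\le\tau$. If $\tau=T$, apply (9) with $k=T$. Otherwise convexity gives $F(M_\tau)-F(\bar M)\le2Q\|G_\tau\|\le1/Q$. ∎

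The corollary covers the squared loss and binary cross entropy with label smoothing. Taking $Q\ge T^3$ gives the rate $O(T^{-3})$. If the $j$th eigenvalue of $K/n$ is at most $j^{-a}$, then $\Lambda_T\le(e/T)^a$, and the main term is $O(T^{-2-a})$.

For comparison, we recall standard lower bounds for the linear model.

**Proposition 4.5.** *For each method below, there is a quadratic as in Corollary 4.2 on which the final loss is at least the stated value. It has $o=1$, $\operatorname{tr}H\le1$ and $\|M_\star\|=1$, and both $p$ and $1/\lambda_{\min}(H)$ are polynomial in $T$.*

- *(a) An exact solve on $T$ features that do not depend on the labels: $1/(2T+2)$.*
- *(b) $T$ gradient steps on $M$ from $0$, with a given constant step size: $1/(32T)$.*
- *(c) $T$ such steps with any predetermined step sizes and momentum: $1/(2(2T+1)^2)$.*

*Proof.* For (a), take $H=I/(T+1)$ on $\mathbb R^{T+1}$ and $M_\star$ orthogonal to the features.

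For (b) and (c), take $p=1$ and $H=s^2\le1$. The loss is $q(s)^2/2$, where $q$ is an odd polynomial of degree at most $2T+1$ with $q'(0)=1$. In (b), $q(s)=s(1-\alpha s^2)^T$. Take $s=1$ if $\alpha\ge2$, and $s^2=1/(4T)$ otherwise. In (c), Bernstein's inequality gives $\sqrt{1-s^2}\,|q'(s)|\le(2T+1)\max_{[-1,1]}|q|$. At $s=0$ this shows $\max|q|\ge1/(2T+1)$. Integrating it shows that the maximum is attained at some $|s|\ge\sin\frac1{2T+1}$. ∎

With $d=T$, one choice of constant hyperparameters in (2) achieves $O(T^{-3})$ on each of these problems, with high probability. For methods on $M$ that move in the span of their gradients, this order is optimal. This follows from the $\Omega(L/T^2)$ lower bound for $L$-smooth quadratics in dimension $2T+1$ [20, Theorem 2.1.7], with $L=1/(2T+1)$.

### 4.3 Analysis of Finite Networks

Theorem 4.1 does not require the hidden layers to stay near their initialization. Let $h=h_\vartheta$, let $\mathcal L(M,\vartheta)$ be the training loss, and train $\vartheta$ with the same learning rate:
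$$\vartheta_{t+1}=\vartheta_t-\alpha\nabla_\vartheta\mathcal L(M_t,\vartheta_t).$$
If $\vartheta_0$ is independent of $Z$, then $F_t=\mathcal L(\cdot,\vartheta_t)$ has the dependence allowed in (A3).

**Corollary 4.6.** *Assume (A1), (A2) and (A4), with $o=1$ and $T$ even. Let $\ell(\cdot,y)\ge0$ be convex with a 1-Lipschitz derivative, and let $\ell(0,y)\le Q$ and $\|h_\vartheta(x)\|\le1$ throughout. Fix $r\le Q$. Suppose that the full gradient of $\mathcal L$ is $L$-Lipschitz in $\vartheta$ whenever $\|M\|\le r$, and that $\alpha\le1/L$.*

*With probability at least $1-1/Q$, if $\|M_t\|\le r$ for all $t\le\tau$, then for all $\|\bar M\|\le Q$,*
$$\mathcal L(M_\tau,\vartheta_\tau)\le\max_{\tau/2\le t\le\tau}\mathcal L(\bar M,\vartheta_t)+\frac{8(1+L)\|\bar M\|^2}{T^2}+\frac1Q.$$

*Proof.* The case $\tau<T$ follows from convexity, as before. Otherwise let $b=\|\nabla_\vartheta\mathcal L(M_t,\vartheta_t)\|$. Then
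$$F_{t+1}(M_t)\le F_t(M_t)-\tfrac\alpha2b^2,\qquad\|\nabla F_{t+1}(M_t)+G_t\|\le\alpha Lb.$$
The gradient of $F_{t+1}$ is 1-Lipschitz, and $\alpha Lb\|X\|\le\frac\alpha2b^2+\frac L2\|X\|^2$. So (8) holds with $H=(1+L)I$. Apply (9) with $k=T/2$. ∎

A last layer of width $d$ thus competes with any bounded readout of all $p$ hidden units that is good throughout the second half of training.

### 4.4 Analysis of the Mini-Batch Method

Now let $o=1$, let $h$ be fixed, and let $y=\langle M_\star,h(x)\rangle+\xi$. With $\Sigma=\mathbb E[hh^\top]$, assume that
$$\operatorname{tr}\Sigma\le1,\qquad\|M_\star\|\le1,\qquad\mathbb E[\xi\mid x]=0,\qquad\mathbb E[\xi^2\mid x]\le1,$$
and that $\mathbb E\langle a,h\rangle^4\le\kappa(a^\top\Sigma a)^2$ for all $a$. The excess risk is $\mathcal R(M)=\frac12\|M-M_\star\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Theorem 4.7.** *Let $\delta\in(0,1)$. Assume (A1), (A2) and (A4), with $Q\ge16T/\delta$ and $\Sigma\succeq I/Q$. Let $F_t$ be half the mean squared error on a fresh batch of $B\ge1200\,\kappa T^5/\delta$ independent samples. Then $\mathcal R(M_\tau)\le100/T^3$ with probability at least $1-\delta$.*

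The proof is in Appendix C. The solve and the gradient use the same batch, as in Algorithm 1 of [1].

For fixed $\kappa$ and $\delta$, a total of $N\asymp T^6$ samples gives the usual dimension-free risk $O(N^{-1/2})$, in $O(N^{1/6})$ steps. The mean iterate of SGD on $M$ follows the deterministic recursion. By Proposition 4.5(c), any predetermined momentum schedule therefore needs $\Omega(N^{1/4})$ steps to guarantee this risk in expectation.

## 5 Conclusion

We showed that a closed-form last layer can change the exponent of the convergence rate. With a linear final backbone layer and hyperparameters satisfying (A4), the method of [1] stores its gradients in its features and minimizes over their span.

The analysis has four limitations. Each step uses up $o$ feature directions, so nothing is proved beyond $d/o$ steps. For vector outputs, the results stop at the first breakdown. The thresholds have not been optimized. Finally, the lower bounds concern the linear model, and not joint gradient descent on $(U,W)$.

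A natural next question is whether weight decay can release old directions, and so extend the acceleration to long horizons at a fixed width.

## Appendix A. Analysis of the Trajectory

This appendix proves Theorem 4.1. Replacing $(U,W,\lambda,\alpha)$ by $(U/\sigma_0,\sigma_0W,\lambda/\sigma_0^2,\alpha/\sigma_0^2)$ leaves $M_t$ and $G_t$ unchanged, so we assume $\sigma_0=1$. We condition on all randomness other than $Z$.

### A.1 The Unused Features Stay Generic

Let $\mathcal E_t=(A^\top\mathcal S_t)^\perp$, and let $J_t$ be the orthogonal projection of $A^\top G_t$ onto $\mathcal E_t$. Let $V_t=Z\Pi_t^\perp$ be the unused part of the initialization. For $s<t$, (5) shows that the columns of $Z^\top A^\top G_s$ lie in $\mathcal C_t$. Hence $V_t$ maps $\mathcal C_t^\perp$ into $\mathcal E_t$, and (6) becomes
$$\lambda\,\Pi_t^\perp W_t=V_t^\top J_t.\tag{10}$$

Call step $t$ *well conditioned* if $0<\|J_t\|\le Q^7s_{\min}(J_t)$. Call it *bad* if it and all earlier steps are well conditioned, and
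$$s_{\min}(V_t^\top J_t)<Q^{-4}s_{\min}(J_t).$$

**Lemma A.1.** *The probability that $\|Z\|\le Q^2$ and some step $t<T$ is bad is at most $Q^{-2}$.*

*Proof.* **Step 1: histories.** The *history* at time $t$ consists of $(W_s,M_s,G_s)_{s<t}$ and $Z\Pi_t$. It determines $F_t$, $\mathcal C_t$, $\mathcal E_t$ and $U_t\Pi_t$. Replacing $V_t$ by any other linear map $V:\mathcal C_t^\perp\to\mathcal E_t$ changes neither $U_sW_s$ nor $U_s^\top G_s$ for $s<t$. Since each solve has a unique solution, the history is unchanged.

Fix a history. Let $\mathbb P$ be the standard Gaussian measure on such maps $V$. Let $\mathcal B$ be the set of $V$ with $\|V\|\le Q^2$ for which some step in $[t,T)$ is bad. Let $\pi_t$ be the supremum of $\mathbb P(\mathcal B)$ over histories. We will show that
$$\pi_t\le c\,\big(o^{3/2}Q^{-4}+\pi_{t+1}\big),\qquad c=(1-2Q^{-16})^{-Q^2}.\tag{11}$$
Since $\pi_T=0$ and $c^T\le2$, this gives $\pi_0\le2To^{3/2}Q^{-4}\le Q^{-2}$, which is the lemma. We may assume that $\mathcal B$ is not empty. Below, $V$ and $V'$ range over the ball of radius $Q^2$.

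**Step 2: the new gradient depends weakly on $V$.** For $Y$ with columns in $\mathcal E_t$, define
$$\psi(Y)=\min_{W:\ \Pi_tW=W}\ F_t(U_tW+AY)+\tfrac\lambda2\|W-\rho W_{t-1}\|^2 .$$
This function is determined by the history. It is convex, and $\psi-\frac Q2\|\cdot\|^2$ is concave, being an infimum of concave functions. So $\nabla\psi$ exists and is $Q$-Lipschitz.

The component $X=\Pi_t^\perp W_t$ minimizes $\psi(VX)+\frac\lambda2\|X\|^2$, and $J_t=-\nabla\psi(VX)$. By (10), $J_t=J(V)$ solves
$$J=-\nabla\psi(VV^\top J/\lambda).\tag{12}$$
The right side is a contraction in $J$ with constant $Q^5/\lambda\le Q^{-25}$, so the solution is unique. Subtract the equations for $V$ and $V'$, and use $\|VV^\top-V'V'^\top\|\le2Q^2\|V-V'\|$. This gives
$$\|J(V)-J(V')\|\le3Q^{-27}\|J(V)\|\,\|V-V'\|\le6Q^{-25}\|J(V)\|.\tag{13}$$
Since $\mathcal B\neq\emptyset$, step $t$ is well conditioned for some $V$. By (13), $0<\|J(V)\|\le2Q^7s_{\min}(J(V))$ on the whole ball.

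**Step 3: rotating the dependence away.** Let $\Omega=\Omega(V)$ be the projection onto the column span of $J=J(V)$. Primes denote values at $V'$. We have
$$\Omega-\Omega'=(I-\Omega')\Omega-\Omega'(I-\Omega),\qquad(I-\Omega')\Omega=(I-\Omega')(J-J')J^+,$$
where $J^+$ is the pseudo-inverse. Using the second identity and (13) in both directions,
$$\|\Omega-\Omega'\|\le\frac{\|J-J'\|}{s_{\min}(J)}+\frac{\|J-J'\|}{s_{\min}(J')}\le Q^{-18}\|V-V'\|.$$

With $\Omega_0=\Omega(0)$, define on $\mathcal E_t$
$$D=\Omega_0\Omega+(I-\Omega_0)(I-\Omega)=I+(2\Omega_0-I)(\Omega-\Omega_0),\qquad R=D(D^\top D)^{-1/2}.$$
This is the classical rotation between two nearby subspaces. Indeed $D\Omega=\Omega_0D$, so $D^\top D$ commutes with $\Omega$, and the orthogonal map $R$ satisfies $R\Omega=\Omega_0R$.

The singular values of $D$ are at least $1/2$. So $R$ is the nearest point to $2D$ in the unit ball of the operator norm. That ball is convex, hence
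$$\|R-R'\|\le2\|D-D'\|\le2Q^{-18}\|V-V'\|.$$
The map $\Gamma(V)=R(V)V$ therefore satisfies
$$\|\Gamma(V)\|=\|V\|,\qquad\|\Gamma(V)-\Gamma(V')\|\ge(1-2Q^{-16})\|V-V'\|.$$
It is injective. As the dimension is at most $Q^2$, it shrinks volumes by a factor of at most $c$. It also preserves the Gaussian density, which depends only on the norm. Thus
$$\mathbb P(\mathcal B)\le c\,\mathbb P(\Gamma(\mathcal B)).$$

**Step 4: conditioning.** Let $\tilde V\sim\mathbb P$. Let the $o$ columns of $O$ be an orthonormal basis of the range of $\Omega_0$. Then $\Xi=\tilde V^\top O$ has $o$ independent standard Gaussian columns in $\mathcal C_t^\perp$, which has dimension at least $d-ot\ge o$. Let $\Theta$ be the projection onto their span.

Suppose that $\tilde V=\Gamma(V)$. Then $V^\top J=\Xi\,(O^\top RJ)$, and the $o\times o$ matrix $O^\top RJ$ has the same singular values as $J$. In particular, $\Theta$ is the projection onto the column span of $V^\top J$. We bound the two ways in which $V$ can lie in $\mathcal B$.

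*Step $t$ is bad.* This requires $s_{\min}(\Xi)<Q^{-4}$. Then some column of $\Xi$ lies within $\sqrt o\,Q^{-4}$ of the span of the others. Each of these $o$ distances stochastically dominates $|\mathcal N(0,1)|$. The probability is therefore at most $o^{3/2}Q^{-4}$.

*A later step is bad.* Since $(V\Theta)(V\Theta)^\top J=VV^\top J$, uniqueness in (12) gives $J(V\Theta)=J(V)$. Hence $\Gamma(V\Theta)=\tilde V\Theta$. By injectivity, the pair $(\Xi,\tilde V\Theta)$ determines $V\Theta$. It therefore determines $J$, $R$, $X=(V\Theta)^\top J/\lambda$ and $VX=V\Theta X$, and so the whole history at time $t+1$. The remaining unused part is
$$V_{t+1}=R^\top\tilde V(I-\Theta).$$
Now $\tilde V(I-\Theta)=(I-\Omega_0)\tilde V(I-\Theta)$, and $(I-\Omega_0)\tilde V$ is independent of $\Xi$. Given $(\Xi,\tilde V\Theta)$, the matrix $\tilde V(I-\Theta)$ is thus a standard Gaussian map from $\mathcal C_{t+1}^\perp$ to the kernel of $\Omega_0$ in $\mathcal E_t$. The map $R^\top$ sends that kernel isometrically onto $\mathcal E_{t+1}$, and $\|V_{t+1}\|\le\|V\|\le Q^2$. So the conditional probability of this case is at most $\pi_{t+1}$.

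Adding the two cases bounds $\mathbb P(\Gamma(\mathcal B))$ and proves (11). ∎

### A.2 The Induction

Markov's inequality gives $\|Z\|\le Q^2$ with probability at least $1-Q^{-2}$. By Lemma A.1, with probability at least $1-1/Q$ we have $\|U_0\|\le Q^2$ and no bad step before $T$. We work on this event.

Let $\mu=Q^{-10}/\lambda$. We show by induction that, as long as the steps are regular, they are well conditioned and satisfy
$$\|P_sG_s\|\le\varepsilon,\quad\|W_s\|\le\lambda^{-1/2},\quad\|\Pi_sW_s\|\le\mu/Q,\quad s_{\min}(\Pi_s^\perp W_s)\ge2\mu.\tag{14}$$
Assume this for all $s<t$, with all these steps regular.

**Conditioning of the stored directions.** The blocks $P_s^\perp G_s$ have mutually orthogonal column spans, and so do the blocks $\Pi_s^\perp W_s$. For $t\ge1$, it follows that
$$s_{\min}(\mathbf G_t)\ge Q^{-3}-\varepsilon-\sqrt T\varepsilon\ge Q^{-4},\qquad s_{\min}(\mathbf W_t)\ge2\mu-\sqrt T\mu/Q\ge\mu.$$
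For $t=0$ we have $P_0=0$ and $\Pi_0=0$, and these bounds are not needed.

**The conclusions at step $t$.** Comparing $W_t$ with $W=0$ in (2) gives
$$F_t(M_t)+\tfrac\lambda2\|W_t-\rho W_{t-1}\|^2\le F_t(0)+\tfrac12 .$$
So $\|W_t-\rho W_{t-1}\|$ and $\|W_t\|$ are both at most $Q/\sqrt\lambda$. Non-negativity and smoothness give $\|G_t\|^2\le2QF_t(M_t)\le4Q^2$. By (4),
$$\|P_t^\perp M_t\|\le\|U_0W_t\|\le\varepsilon.$$
By (5),
$$\alpha\mu Q^{-4}\|P_tG_t\|\le\|\alpha\mathbf W_t\mathbf G_t^\top G_t\|\le Q\sqrt\lambda+2Q^3\le2Q\sqrt\lambda .$$
Hence $\|P_tG_t\|\le2Q^{15}\lambda^{3/2}/\alpha\le\varepsilon$. This proves all the conclusions of the theorem at step $t$.

**Closing the induction.** Suppose also that $t<T$ and that step $t$ is regular. By (4),
$$\alpha\mu Q^{-4}\|\Pi_tW_t\|\le\|M_t-U_0W_t\|\le2Q.$$
Since $\alpha\mu^2\ge Q^{10}$, we get $\|\Pi_tW_t\|\le\mu/Q$. With (6), this gives $\|W_t\|\le2Q^3/\lambda+\mu\le\lambda^{-1/2}$.

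For a unit vector $a$,
$$\|J_ta\|=\operatorname{dist}(A^\top G_ta,\,A^\top\mathcal S_t)\ge Q^{-1}\|P_t^\perp G_ta\|\ge Q^{-5}.$$
As $\|J_t\|\le2Q$, step $t$ is well conditioned. It is not bad, so (10) gives $s_{\min}(\Pi_t^\perp W_t)\ge Q^{-9}/\lambda\ge2\mu$. Thus (14) holds for $s=t$. ∎

## Appendix B. Analysis of Multi-Step Performance

This appendix proves Theorem 4.3. Let $\bar G_t=P_t^\perp G_t$. For $H\succ0$, let $H_t$ be its compression to $\mathcal S_{t+1}$, and define
$$\gamma_t(H)=\max_{X:\ P_{t+1}X=X}\ \langle\bar G_t,X\rangle-\tfrac12\langle X,HX\rangle=\tfrac12\langle\bar G_t,H_t^{-1}\bar G_t\rangle .$$
The maximizer is $X_t=H_t^{-1}\bar G_t$.

**Lemma B.1.** *Suppose that $\langle\bar G_t,\bar M\rangle\ge\Delta_t>0$ for all $t$ in a set $\mathcal I$ of $k$ steps. Then*
$$\frac{k^2}{2\Lambda_k(H)}\le\|\bar M\|^2\sum_{t\in\mathcal I}\frac{\gamma_t(H)}{\Delta_t^2}.$$

*Proof.* The $\bar G_t$ are mutually orthogonal, so Bessel's inequality gives $\sum_t\Delta_t^2/\|\bar G_t\|^2\le\|\bar M\|^2$.

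Let $e_t$ minimize $e^\top H_t^{-1}e$ over unit vectors in $\mathcal S_{t+1}\cap\mathcal S_t^\perp$, and let $b_t$ be the minimum. Then $2\gamma_t(H)\ge b_t\|\bar G_t\|^2$. Also,
$$\begin{aligned}1/b_t&=\min\{x^\top Hx:\ x\in\mathcal S_{t+1},\ \langle x,e_t\rangle=1\}\\&\le\min\{x^\top Hx:\ x\in e_t+\operatorname{span}(e_s:s\in\mathcal I,\ s<t)\}.\end{aligned}$$
The product of the last minima over $t\in\mathcal I$ is the Gram determinant $\det(e_s^\top He_t)_{s,t\in\mathcal I}$. The $e_t$ are orthonormal, so by Cauchy interlacing this determinant is at most $\Lambda_k(H)^k$. The AM–GM and Cauchy–Schwarz inequalities now give
$$\frac{k^2}{\Lambda_k(H)}\le\Big(\sum_t\sqrt{b_t}\Big)^2\le\sum_t\frac{\Delta_t^2}{\|\bar G_t\|^2}\ \sum_t\frac{b_t\|\bar G_t\|^2}{\Delta_t^2}\le2\|\bar M\|^2\sum_t\frac{\gamma_t(H)}{\Delta_t^2}.\qquad∎$$

*Proof of Theorem 4.3.* Let $\varepsilon'=2Q^3\varepsilon$. By Theorem 4.1, for $t\le T$,
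$$|\langle G_t,X\rangle|\le\varepsilon'\qquad\text{whenever }\|X\|\le Q^3\text{ and }\|P_t^\perp X\|\le2\varepsilon.\tag{15}$$
By convexity and (15),
$$F_t(M_t)-F_t(\bar M)\le\langle\bar G_t,\bar M\rangle+\langle G_t,P_t\bar M-M_t\rangle\le\langle\bar G_t,\bar M\rangle+\varepsilon'.$$

Since $H\succeq I/Q$, we have $\|X_t\|\le2Q^2$. Use convexity and (15) at step $t+1$, with $X=M_t+X_t-M_{t+1}$. Then use (8) and (15) at step $t$, with $X=P_tX_t$. This gives
$$F_{t+1}(M_{t+1})\le F_{t+1}(M_t+X_t)+\varepsilon'\le F_t(M_t)-\gamma_t(H)+2\varepsilon'.$$

Let $\mathcal I=\{T-k,\dots,T-1\}$ and
$$\Delta_t=F_t(M_t)-\max_{s\in\mathcal I}F_s(\bar M)-(2t+1)\varepsilon'.$$
For $t\in\mathcal I$ we have shown that $\langle\bar G_t,\bar M\rangle\ge\Delta_t$ and $\Delta_t-\Delta_{t+1}\ge\gamma_t(H)\ge0$. If $\Delta_T>0$, Lemma B.1 yields
$$\frac{k^2}{2\Lambda_k(H)}\le\|\bar M\|^2\sum_{t\in\mathcal I}\frac{\Delta_t-\Delta_{t+1}}{\Delta_t\Delta_{t+1}}\le\frac{\|\bar M\|^2}{\Delta_T}.$$
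In all cases, then, $\Delta_T\le2\Lambda_k(H)\|\bar M\|^2/k^2$. Since $(2T+1)\varepsilon'\le1/Q$, (9) follows. ∎

## Appendix C. Analysis of the Mini-Batch Method

This appendix proves Theorem 4.7. Let $\hat\Sigma_t$ and $\hat\xi_t$ be the averages of $hh^\top$ and $\xi h$ over batch $t$, so that
$$G_t=\hat\Sigma_t(M_\star-M_t)+\hat\xi_t.$$

**Sampling errors.** Let $H=\Sigma+I/T$. Let $(v_j)$ be a $\Sigma$-orthonormal basis of $\mathcal S_t+\mathbb RM_\star$, which has dimension at most $2T$. Define
$$\Psi_t=H^{-1}+\sum_jv_jv_j^\top,\qquad|a|_t^2=a^\top\Psi_ta.$$
Then $\operatorname{tr}(\Sigma\Psi_t)\le3T$ and $\Psi_t\preceq2QI$. Put
$$\nu_t=|\hat\xi_t|_t^2,\qquad\theta_t=\sum_j|(\hat\Sigma_t-\Sigma)v_j|_t^2 .$$
Batch $t$ is independent of $\mathcal S_t$. The moment assumptions and Cauchy–Schwarz therefore give $\mathbb E\nu_t\le3T/B$ and $\mathbb E\theta_t\le6\kappa T^2/B$. Also $\mathbb E[F_t(0)+\operatorname{tr}\hat\Sigma_t]\le2$.

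By Markov's inequality, each of the following fails with probability at most $\delta/4$, where the sums are over $0\le t\le T$:
$$\sum_t\big(F_t(0)+\operatorname{tr}\hat\Sigma_t\big)\le Q,\qquad\sum_t\theta_t\le\frac1{24},\qquad\sum_t\nu_t\le\frac1{6T^3}.$$
The first event depends only on the batches and implies (A3). Given such batches, the event of Theorem 4.1 fails with probability at most $1/Q\le\delta/4$. We work on the intersection of all four events.

**One step.** Let $t\le T$, with all earlier steps regular. Define
$$z_t=M_\star-P_tM_t,\qquad\mathcal R_t=\tfrac12\|z_t\|_\Sigma^2,\qquad\Delta_t=\min_{\mathcal S_t}\mathcal R,$$
and let $\zeta_t=\bar G_t-\Sigma z_t$ and $m_t=|\zeta_t|_t^2$. The sequence $\Delta_t$ is non-increasing, $\Delta_0\le1/2$, and $\Delta_t\le\mathcal R_t$.

By (7), $\zeta_t$ is within $2Q\varepsilon$ of $(\hat\Sigma_t-\Sigma)z_t+\hat\xi_t$ in the Euclidean norm. Hence
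$$m_t\le6\theta_t\mathcal R_t+\omega_t,\qquad\text{where }\ \omega_t=3\nu_t+24Q^3\varepsilon^2\ \text{ and }\ \sum_t\omega_t\le T^{-3}.$$

For every $X$ we have the identity
$$\mathcal R(P_tM_t+X)=\mathcal R_t-\langle\bar G_t,X\rangle+\langle\zeta_t,X\rangle+\tfrac12\|X\|_\Sigma^2.\tag{16}$$
For $X\in\mathcal S_t$, the second term vanishes and $|\langle\zeta_t,X\rangle|\le\sqrt{m_t}\|X\|_\Sigma$. Minimizing over these $X$ gives $\mathcal R_t\le\Delta_t+m_t/2$. Combining this with the bound on $m_t$,
$$m_t\le12\theta_t\Delta_t+2\omega_t,\qquad\mathcal R_t\le\tfrac54\Delta_t+T^{-3}\le2.\tag{17}$$
In particular $\|M_t\|\le2+2\sqrt Q\le Q$. By induction, all steps before $\tau$ are regular, and these bounds hold for all $t\le\tau$.

Next, $z_t\in\mathcal S_t+\mathbb RM_\star$ and $\bar G_t\perp\mathcal S_t$, so
$$\langle\bar G_t,M_\star\rangle=2\mathcal R_t+\langle\zeta_t,z_t\rangle\ge\mathcal R_t-m_t/2\ge\Delta_t-m_t/2.\tag{18}$$
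Finally, use $\langle\zeta_t,X\rangle\le\frac12m_t+\frac12X^\top HX$ and $\Sigma\preceq H$ in (16), and minimize over $X\in\mathcal S_{t+1}$. This gives
$$\Delta_{t+1}\le\Delta_t+m_t-\gamma_t(2H).\tag{19}$$

**Summing the steps.** We claim that $\Delta_\tau\le64/T^3$. We may assume that $\Delta_\tau\ge4/T^3$. Then (17) gives $\sum_{t\le\tau}m_t/\Delta_t\le1$, and (18) gives $\langle\bar G_t,M_\star\rangle\ge\Delta_t/2$ for $t\le\tau$. In particular $\|G_\tau\|\ge2/T^3>Q^{-3}$, so $\tau=T$.

Apply Lemma B.1 with the matrix $2H$ and the numbers $\Delta_t/2$. Since $\Lambda_T(2H)\le4/T$, (19) gives
$$\frac{T^3}8\le4\sum_{t<T}\frac{\Delta_t-\Delta_{t+1}+m_t}{\Delta_t^2}\le\frac8{\Delta_T}.$$
This proves the claim. By (17), $\mathcal R_\tau\le81/T^3$. As $\|M_\tau-P_\tau M_\tau\|\le\varepsilon$, we conclude that $\mathcal R(M_\tau)\le\mathcal R_\tau+3\varepsilon\le100/T^3$. ∎
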